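# A Short Proof for Computing the Isoperimetric Numbers of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Daneshgar, Javadi and Shariat Razavi that the $k$th isoperimetric number of a weighted tree with potentials, together with a minimizer, can be computed in time $O(n\log n)$. We show that the underlying greedy procedure is justified by a single summation identity, with no induction and no exchange argument. A bisection then gives the theorem for polynomially bounded integer weights, the setting of the original running-time analysis. We also prove the same bound for arbitrary real weights, which that analysis does not cover.

## I. Introduction

### A. A short survey of the results

A natural way to cluster a weighted graph is to look for $k$ disjoint sets of vertices, each with a small boundary relative to its weight. The best achievable worst ratio is the $k$th *isoperimetric number*. The main theorem of Daneshgar, Javadi and Shariat Razavi [1, Theorem 3] says that on a tree with $n$ vertices this problem can be solved exactly in time $O(n\log n)$. We give a self-contained proof, which has two aspects.

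**Combinatorial aspects.** The heart of the theorem is to decide whether the optimum is at most a given threshold. For this, [1] quotes a theorem of Daneshgar and Javadi [2]. Its proof first shows that the parts may be taken connected. It then shrinks the instance by deleting or contracting leaves, and shows in three separate cases that solutions can be transferred between the old and the new instance.

We replace all of this by identity (2) below. The identity shows that every set meeting the threshold contains a vertex marked by the greedy procedure. It also gives each marked vertex such a set of its own.

**Computational aspects.** In [1] the optimum is located by bisection, in a number of steps that grows with the logarithm of the weights. This gives $O(n\log n)$ for polynomially bounded integer weights. Section II is a complete proof in that setting.

The statement in [1], however, puts no bound on the weights. Section III therefore supplies a search whose cost does not depend on them. It is longer than a bisection, and it is needed only for the weights that bisection cannot handle. We know of no earlier proof in that generality.

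### B. Background and related work

The greedy procedure is due to Daneshgar and Javadi [2]; recurrence (1) is their three leaf rules written as one formula. The use of bisection to reach the exact optimum is from [1], and it is retained in the parallel implementation [3]. A dynamic program that also controls the number of uncovered vertices appears in [4].

Certifying a packing of subtrees by a dual solution is a classical idea (e.g. see [5]). For isoperimetric numbers of forests without potentials, Meng and Zhang [6] prove a corresponding max–min formula by an extremal choice of subpartition. Here the dual solution is read directly from the greedy procedure.

Section III combines the parametric search of Megiddo [7] with the tree contraction of Miller and Reif [8]. The idea of speeding up later tests by storing jumps along paths already processed comes from Frederickson's work on max–min tree partitioning, for which see Frederickson and Zhou [9]. The only result we use without proof is that a median of $m$ numbers can be found in time $O(m)$ [10], and it is used only in Section III.

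## II. The model and the algorithm

A *weighted tree* is a tree $T=(V,E)$ on $n$ vertices with positive vertex weights $\omega$, positive edge weights $\varphi$, and a potential $p:V\to\mathbb R$ of arbitrary sign. These functions are extended to sets by summation. Write $\partial A$ for the set of edges with exactly one end in $A$. The *normalized flow* of a nonempty set $A\subseteq V$ is

$$\rho(A):=\frac{\varphi(\partial A)+p(A)}{\omega(A)}.$$

A *$k$-subpartition* $\mathcal A$ consists of $k$ pairwise disjoint nonempty subsets of $V$. Put

$$\operatorname{cost}(\mathcal A):=\max_{A\in\mathcal A}\rho(A),\qquad \mathrm{MISO}_k(T):=\min_{\mathcal A}\operatorname{cost}(\mathcal A),$$

where the minimum is over all $k$-subpartitions. As in [1], [2], an arithmetic operation or a comparison takes unit time.

Root the tree. Let $v'$ be the parent of $v$, and put $c_v:=\varphi(vv')$. For the root, put $c_v:=0$ and regard $v'$ as a dummy vertex outside $V$.

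> **Algorithm 1.** Given a real number $\lambda$, compute from the leaves to the root
>
> $$g(v):=p(v)-\lambda\omega(v)+\sum_{u:\,u'=v}h(u),\qquad h(v):=\begin{cases}g(v)&\text{if }|g(v)|<c_v,\\ c_v&\text{otherwise.}\end{cases}\tag{1}$$
>
> Call $v$ a *break* if $|g(v)|\ge c_v$, and *marked* if $g(v)\le -c_v$. Return the number $N(\lambda)$ of marked vertices.

The root and all marked vertices are breaks.

**Theorem 1.** *We have $\mathrm{MISO}_k(T)\le\lambda$ if and only if $N(\lambda)\ge k$. In that case a $k$-subpartition of cost at most $\lambda$ can be found in time $O(n)$.*

*Proof.* Sum the first equation of (1) over a nonempty set $A$ and add $\varphi(\partial A)$. This gives

$$\omega(A)\bigl(\rho(A)-\lambda\bigr)=\sum_{v\in A,\ v'\notin A}\bigl(g(v)+c_v\bigr)+\sum_{v\in A,\ v'\in A}\bigl(g(v)-h(v)\bigr)+\sum_{v\notin A,\ v'\in A}\bigl(c_v-h(v)\bigr).\tag{2}$$

Every vertex has $h(v)\le c_v$, and an unmarked vertex has $g(v)+c_v>0$ and $g(v)\ge h(v)$. The first sum is never empty. Hence $\rho(A)>\lambda$ whenever $A$ contains no marked vertex, and there are at most $N(\lambda)$ disjoint sets with $\rho\le\lambda$.

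Conversely, delete the parent edges of all breaks. Each component $A$ contains exactly one break, namely its top vertex $v$. The last two sums in (2) vanish for $A$, and the first equals $g(v)+c_v$. So the $N(\lambda)$ components with a marked top vertex have $\rho\le\lambda$, and they are found in linear time. ∎

We can now prove the main theorem of [1].

**Theorem 2.** *Let $T$ be a weighted tree with $n$ vertices and let $2\le k\le n$. Then $O(n\log n)$ time suffices to compute $\mathrm{MISO}_k(T)$ and a $k$-subpartition attaining it.*

*Proof for polynomially bounded integer weights.* Suppose all weights and potentials are integers of absolute value at most $W$, and put $D:=(nW)^2$. Every normalized flow lies in $(-2nW,2nW)$ and has denominator at most $nW$. Thus two distinct normalized flows differ by at least $1/D$.

By Theorem 1, bisection over the integers in $[-2nWD,\,2nWD]$ finds the least $m$ with $N(m/D)\ge k$, and a $k$-subpartition $\mathcal A$ with

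$$\frac{m-1}{D}<\mathrm{MISO}_k(T)\le\operatorname{cost}(\mathcal A)\le\frac mD .$$

The two middle terms are normalized flows at distance less than $1/D$, so they are equal. The time is $O(n\log(nW))$, which is $O(n\log n)$ for $W=n^{O(1)}$. ∎

The gap $1/D$ replaces the gap $(\min\varphi+\min p)/\omega(V)^2$ asserted in the arXiv version of [1], which is too large in general. For example, take one edge of weight $5$, unit vertex weights, and potentials $0$ and $1$. The two singletons have normalized flows $5$ and $6$, which differ by less than $5/4$.

## III. Arbitrary weights: algorithm and analysis

In this section we prove Theorem 2 for all real weights. It suffices to find $\lambda^*:=\mathrm{MISO}_k(T)$, since Theorem 1 then gives a minimizer. We evaluate (1) with $\lambda$ left as an unknown, while contracting the tree so that $N$ becomes cheaper and cheaper to compute.

### A. Computing with an unknown threshold

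We keep an open interval $I=(\alpha,\beta)$ with $\alpha<\lambda^*\le\beta$, initially the whole line. Quantities depending on $\lambda$ are stored as affine functions on $I$. A comparison of two such functions has the same result throughout $I$, unless they cross at a point of $I$.

To settle a *batch* of $O(n)$ comparisons, list their crossing points in $I$ and *test* a median $\mu$, that is, compute $N(\mu)$. Set $\beta:=\mu$ if $N(\mu)\ge k$, and $\alpha:=\mu$ otherwise. At most half of the listed points remain in $I$, and we repeat until none does. A batch thus costs $O(\log n)$ tests, plus time linear in its size. Earlier results stay valid because $I$ only shrinks.

Once (1) has been completely evaluated in this way, $N$ is constant on $I$. The constant is less than $k$, since $I$ contains points below $\lambda^*$. Hence all of $I$ lies below $\lambda^*$, and so $\lambda^*=\beta$.

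### B. Chains and their tables

Vertices are deleted from below as they are evaluated, and we count the marked ones among them. For each remaining vertex $v$ we keep

$$q(v):=p(v)-\lambda\omega(v)+\sum_{u\text{ a deleted child of }v}h(u).$$

The remaining vertices are partitioned into *chains*. A chain is a sequence $v_1,\dots,v_s$ in which $v_j$ is the only remaining child of $v_{j+1}$ for $j<s$. The chains themselves form a rooted tree. Along a chain put

$$Q_j:=\sum_{l=2}^{j}q(v_l),\qquad a_j:=-c_{v_j}-Q_j,\qquad b_j:=c_{v_j}-Q_j,\qquad z_j:=g(v_j)-Q_j,$$

and $z_{s+1}:=h(v_s)-Q_s$. Then $v_j$ is a break exactly when $z_j\notin(a_j,b_j)$, and it is marked exactly when $z_j\le a_j$. Recurrence (1) becomes

$$z_{j+1}=\begin{cases}z_j&\text{if }a_j<z_j<b_j,\\ b_j&\text{otherwise.}\end{cases}\tag{3}$$

In particular, what happens after a break at $v_j$ does not depend on the *input* $z_1=g(v_1)$.

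The *table* of the chain holds the following data for each $j$, valid throughout $I$:

1. The affine functions $Q_j$, $a_j^*:=\max_{l\le j}a_l$ and $b_j^*:=\min_{l\le j}b_l$.
2. Assuming that $v_j$ is a break, the index $\ell(j)\ge j$ of the last break, and the number $\nu(j)$ of marked vertices after $v_j$.

Call $v_j$ *open* if $\ell(j)=j$. The vertex $v_{\ell(j)}$ is always open. The table does not involve $q(v_1)$, so deleting children of $v_1$ does not affect it.

**Querying a chain.** Given $z_1$, we want the number of marked vertices, the last break if there is one, and $h(v_s)$.

If $a_s^*<z_1<b_s^*$, there is no break and $h(v_s)=Q_s+z_1$. This takes constant time.

Otherwise the query is *long*. The intervals $(a_j^*,b_j^*)$, some possibly empty, are nested. A binary search finds the first one that misses $z_1$, and its index $j$ is that of the first break. The last break has index $\ell(j)$, and $h(v_s)=Q_s+b_{\ell(j)}$. The number of marked vertices is $\nu(j)$, plus one if $z_1\le a_j$. This takes time $O(\log 2s)$.

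**Joining two chains.** Suppose the chain $v_1,\dots,v_t$ is the only child of the chain $v_{t+1},\dots,v_s$, whose indices we have shifted by $t$. Put $\delta:=Q_t+q(v_{t+1})$. If the last break of the lower chain is $v_j$, then the upper chain has input $b_j+\delta$. The table of the union is therefore obtained as follows.

1. For each open $v_j$ in the lower chain, query the upper chain with input $b_j+\delta$. Let $r_j$ be the number of marked vertices found. Let $e_j$ be the index of the last break found, or $e_j:=j$ if there is none.
2. For every $j\le t$, replace the pair $(\ell(j),\nu(j))$ by $(e_{\ell(j)},\ \nu(j)+r_{\ell(j)})$.
3. For every $j>t$, replace $Q_j$, $a_j^*$, $b_j^*$ by $Q_j+\delta$, $\max(a_t^*,a_j^*-\delta)$, $\min(b_t^*,b_j^*-\delta)$, respectively.

Apart from the long queries, this takes time $O(s)$. A vertex whose query is long is never open again, so *each vertex causes at most one long query in all the joins together*.

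> **Algorithm 2.** Start with one chain for each vertex. Repeat the following round until no chain remains, and then return $\beta$.
>
> 1. *Join.* Among the chains with exactly one child, select those at even depth or those at odd depth in the tree of chains, whichever are more numerous. Join each selected chain with its child.
> 2. *Prune.* Query each leaf chain $v_1,\dots,v_s$ with input $q(v_1)$, and add its marked vertices to the count. Add $h(v_s)$ to $q(v_s')$ unless $v_s$ is the root. Delete the chain.
>
> Within each step the queries are independent. Run them side by side, taking one comparison from each unfinished query to form a batch. The maxima and minima in the joins form one further batch.

The joined pairs are disjoint by the parity rule. When the algorithm stops, its count equals $N(\lambda)$ for every $\lambda\in I$. By Section III-A it returns $\lambda^*$.

### C. Time complexity analysis

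*1) Rounds.* Suppose a round starts with $M$ chains, of which $L$ are leaves. Fewer than $L$ chains have two or more children, so at least $M-2L$ have exactly one. Joining lowers the number of chains by at least $M/2-L$ and preserves the number of leaves. Pruning lowers it by $L$ more.

Hence round $i$ starts with at most $n/2^{i-1}$ chains, and there are $O(\log n)$ rounds. The maximum length of a chain at most doubles in a round. So a query in round $i$ takes $O(i)$ steps, and the round has $O(i)$ batches.

*2) Work outside the tests.* Apart from long queries, each round takes time $O(n)$. There are at most $n$ long queries in joins and at most $n$ in pruning, each taking time $O(\log n)$. The median computations are linear in the number of comparisons. The total is $O(n\log n)$.

*3) Tests.* At the start of round $i$, save a copy of the chains, their tables, the functions $q$ and the count. This takes time $O(n)$, and the copy stays valid as $I$ shrinks.

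To test a number $\mu\in I$, query the saved chains from the leaves to the root, evaluating a stored function at $\mu$ only when it is read. The input of a chain is $q(v_1)$ plus the values of $h$ returned by its children. The marked vertices found, together with the saved count, give $N(\mu)$. A test in round $i$ therefore takes time $O(i\,n/2^{i})$.

Round $i$ has $O(i)$ batches, each needing $O(\log n)$ tests. So all the tests together take time

$$O\Bigl(n\log n\sum_{i\ge1}\frac{i^2}{2^i}\Bigr)=O(n\log n).$$

This proves Theorem 2 for arbitrary real weights and potentials. ∎
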